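\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A\arabic{assumption})}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bb}{\overline{\mathcal{B}}}
\newcommand{\lf}{\underline{f}}
\newcommand{\uf}{\overline{f}}

\title[Order one convergence of a semi-Lagrangian scheme]{A Short Proof of Order One Convergence of a Semi-Lagrangian Scheme for the Minimum Time Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

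\begin{abstract}
We consider the semi-Lagrangian scheme of Akian and Liu for the minimum time problem, and give a short proof of their error estimate of order $1$ for the time discretization. The constant is explicit and independent of the dimension. The proof replaces the beginning of an almost optimal path by three segments, which are supplied by Carath\'eodory's theorem in the plane. It uses neither viscosity solutions nor the semiconcavity of a value function. We then show by an example that their estimate of order $1$ for the full discretization is false as stated. For targets with an interior ball condition, the error of that scheme lies between $-C\sqrt h$ and $Ch$, and the exponent $1/2$ is optimal.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Context}
We study the least time $T(x)$ needed to travel from a point $x\in\R^d$ to a compact target $\K$, at a speed $f$ that depends on position and direction. Semi-Lagrangian schemes approximate $v=1-e^{-T}$ by the value of a control problem in discrete time. Their convergence for the minimum time problem goes back to Bardi and Falcone~\cite{BF90}. For discounted problems without a target, Capuzzo Dolcetta and Ishii~\cite{CDI84} obtained the rate $1/2$ for Lipschitz data and the rate $1$ for semiconcave data. For discretizations of the eikonal equation on a grid, the usual rate is $1/2$, see Shum, Morris and Khajepour~\cite{SMK16} and Mirebeau~\cite{Mir19}.

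Akian and Liu~\cite{AL24} analyze a scheme whose steps all have Euclidean length $h$. Their main estimate for its solution $v^h$ is $\|v^h-v\|_\infty\le C_1h$, when $1/f$ and the distance to $\K$ are semiconcave \cite[Theorem~3.5]{AL24}. Their argument first derives the semiconcavity of $v^h$, by following three trajectories and distinguishing which one arrives first, and then doubles the variables. The first step does not hold as stated, because $v^h$ has jumps (Remark~\ref{rem-jump}). One can work instead with the semiconcavity of $T$, studied by Cannarsa and Sinestrari~\cite{CS95,CS04}, but the analysis of three trajectories then moves into the proof of that property.

A different approach is due to Sandberg~\cite{San08,San09}, who proved that the Euler scheme for a nonconvex Lipschitz differential inclusion has order $1$. He tracks a trajectory of the convexified scheme with a delay of $d$ steps. No semiconcavity is needed, but the constant is quadratic in $d$ and exponential in the time horizon, whereas $C_1$ depends on neither.

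\subsection{Contribution}
We prove the estimate of \cite[Theorem~3.5]{AL24} in Theorem~\ref{thm-main}, with an explicit constant that does not depend on $d$. The whole difficulty is to find one good step of length $h$, and this is done in Lemma~\ref{lem-step}. We cut an initial piece of length $3h$ from an almost optimal path, replace it by three segments of the same total length, and translate the rest of the path. The longest segment has length at least $h$, and we put it first. Up to $O(h^2)$, the effect of this operation is measured by two numbers: the change in travel time, and the normal displacement of the endpoint. Three segments suffice to make both vanish. The only facts quoted are Carath\'eodory's theorem and the existence of supergradients of concave functions.

The idea of using Carath\'eodory's theorem to find a direction that lasts a full step, and of moving it to the front, is Sandberg's. Translating a trajectory is the standard device of semiconcavity proofs, including the one in \cite{AL24}. What we add is the reduction to two scalar constraints, which removes both the case analysis at the target and the dependence on $d$. With $d+2$ segments no translation is needed, and we obtain the counterpart of Sandberg's theorem for this scheme (Proposition~\ref{prop-lip}).

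Three points in the statement of \cite{AL24} need care: the range of $h$, the quantifiers in the assumption on $\K$, and the dimension $d=1$. The first two are specified after \eqref{scheme} and Assumption~\ref{A2}. For $d=1$ the statement fails without a further condition on $\K$, and we prove it under the interior ball condition (Remark~\ref{rem-d1}).

Akian and Liu also state an estimate of order $1$ for the full discretization, under additional semiconvexity assumptions \cite[Theorem~4.7]{AL24}. We do not prove that statement, because it is false: in Theorem~\ref{thm-counter} all its assumptions hold and the error is at least $c\sqrt h$. Theorem~\ref{thm-full} gives the bounds that replace it. State constraints are not considered here.

Section~\ref{sec-pre} fixes the notation. Section~\ref{sec-time} contains the complete proof for the time discretization. Section~\ref{sec-full}, which that proof does not use, treats the full discretization.

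\section{Preliminaries}\label{sec-pre}

\subsection{The Speed Function and the Target}
Throughout, $\K\subset\R^d$ is nonempty and compact, $d_\K$ is the Euclidean distance to $\K$, and $S_1$ is the unit sphere. We take $d\ge2$, except in Remark~\ref{rem-d1}.

\begin{assumption}\label{A1}
The speed $f:\R^d\times S_1\to\R$ is continuous, satisfies $0<\lf\le f\le\uf<\infty$, and is $L_f$-Lipschitz in its first variable.
\end{assumption}

These are the standing hypotheses of \cite{AL24}, without Lipschitz continuity in the direction, which we do not need. We write
\[
\ell=1/f,\qquad a=1/\uf,\qquad b=1/\lf,\qquad L=L_f/\lf^2 .
\]
Thus $a\le\ell\le b$, and $\ell$ is $L$-Lipschitz in its first variable.

\subsection{Minimum Time Optimal Control Problem}
We parametrize the trajectories of $\dot y=f(y,\alpha)\alpha$ by arc length. A \emph{path} is a Lipschitz curve $\gamma:[0,S]\to\R^d$ with $|\dot\gamma|=1$ almost everywhere. Its travel time is
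\[
\tau(\gamma)=\int_0^S\ell(\gamma(s),\dot\gamma(s))\,ds\in[aS,bS].
\]
The minimum time $T(x)$ is the infimum of $\tau(\gamma)$ over the paths from $x$ to $\K$, and $v=1-e^{-T}$. Concatenation gives $T(x)\le\tau(\gamma)+T(y)$ for every path $\gamma$ from $x$ to $y$. In particular $T$ and $v$ are $b$-Lipschitz, and $T\le b\,d_\K$. Along every path,
\begin{equation}\label{freeze}
|\ell(\gamma(s),\alpha)-\ell(\gamma(0),\alpha)|\le Ls\qquad\text{for all }\alpha\in S_1 .
\end{equation}

To pass from $T$ to $v$, we use that for $t,t',\varepsilon\ge0$ and $c\in[0,1]$,
\begin{equation}\label{convert}
c+t'\le t+\varepsilon(1+t)\quad\Longrightarrow\quad (1-c)(1-e^{-t'})+c\le 1-e^{-t}+c^2+\varepsilon .
\end{equation}
Indeed, the inequality $e^s\ge1+s$ gives
\[
(1-c)e^{-t'}\ge(1-c)e^{-t}\big(1+c-\varepsilon(1+t)\big)\ge e^{-t}-c^2-\varepsilon .
\]

\section{The Semi-Lagrangian Scheme: Three Segments and Convergence Analysis}\label{sec-time}

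We first recall the scheme and prove the easy half of the error estimate. We then construct the step that gives the other half.

\subsection{The Scheme and First Estimates}
For $0<h\le\lf$ and a bounded function $w$ on $\R^d$, set
\[
\B w(x)=\inf_{\alpha\in S_1}\big\{(1-h\ell(x,\alpha))\,w(x+h\alpha)+h\ell(x,\alpha)\big\}.
\]
The scheme is
\begin{equation}\label{scheme}
v^h=\B v^h\ \text{ on }\R^d\setminus\K,\qquad v^h=0\ \text{ on }\K .
\end{equation}
The operator $\B$ is monotone, contracts the supremum norm by the factor $1-ah$, and preserves the functions with values in $[0,1]$. Hence \eqref{scheme} has a unique bounded solution, and $0\le v^h\le1$. The range of $h$ is printed as $h<1/\uf$ in \cite{AL24}. We read it as $h\le\lf$, since this is the condition that keeps the discount factors $1-h/f$ nonnegative.

\begin{lemma}[Comparison]\label{lem-comp}
Let $w_1,w_2$ be bounded and let $\beta,\delta\ge0$. Suppose that at each point either $w_1-w_2\le\beta$ or $w_1-w_2\le\B w_1-\B w_2+\delta h$. Then $w_1-w_2\le\max\{\beta,\delta/a\}$.
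\end{lemma}
\begin{proof}
If $D=\sup(w_1-w_2)$ exceeds $\beta$, it is approached at points of the second kind. Then $D\le(1-ah)D+\delta h$.
\end{proof}

\begin{proposition}\label{prop-easy}
Under Assumption~\ref{A1}, we have $\ v-\dfrac{L}{2a}h\le v^h\le b\,(d_\K+2h)$.
\end{proposition}
\begin{proof}
By \eqref{freeze}, $T(x)\le h\ell(x,\alpha)+T(x+h\alpha)+Lh^2/2$ for all $x$ and $\alpha$. Therefore
\[
(1-h\ell(x,\alpha))e^{-T(x+h\alpha)}\le e^{-h\ell(x,\alpha)-T(x+h\alpha)}\le e^{-T(x)}+Lh^2/2,
\]
that is,
\begin{equation}\label{sub}
v\le\B v+Lh^2/2\quad\text{on }\R^d .
\end{equation}
As $v=v^h$ on $\K$, Lemma~\ref{lem-comp} gives the first inequality.

Since $d\ge2$, every vector of length at most $2h$ is a sum of two vectors of length $h$. So $\K$ can be reached from $x$ in $2\lceil d_\K(x)/(2h)\rceil$ steps. The second inequality follows, because $v^h(y)\le v^h(y+h\alpha)+bh$ for all $y$ and $\alpha$.
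\end{proof}

\subsection{Order $1$ Convergence Rate for Semiconcave Data}
A continuous function $\varphi$ is \emph{$M$-semiconcave} on a set if
\[
\varphi(x+z)+\varphi(x-z)-2\varphi(x)\le M|z|^2
\]
whenever the segment $[x-z,x+z]$ lies in that set. If the set is $\R^d$ or an open ball centered at $x$, then $\varphi-\frac M2|\cdot|^2$ is concave on it. Taking a supergradient at $x$, we get a vector $p$ such that, for $x+z$ in the closure of the set,
\begin{equation}\label{supergrad}
\varphi(x+z)\le\varphi(x)+p\cdot z+\tfrac M2|z|^2 .
\end{equation}

\begin{assumption}\label{A2}$ $
\begin{enumerate}
\item For every $\alpha\in S_1$, the function $\ell(\cdot,\alpha)$ is $M_f$-semiconcave on $\R^d$.
\item The function $d_\K$ is $M_t$-semiconcave on $\R^d\setminus\mathring\K$.
\end{enumerate}
\end{assumption}

This is Assumption (A2) of \cite{AL24}. There, (ii) is printed with the quantifier $x,z\notin\mathring\K$ and is explained as semiconcavity in the sense of \cite{CS95,CS04}, which is the meaning we adopt. Proposition~\ref{prop-lip} below gives the rate $1$ under any reading of (ii).

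Let $U$ be the minimum time function of the enlarged target $\{d_\K\le6h\}$. It is $b$-Lipschitz, and it satisfies $U\le T$ and $U\le b\,(d_\K-6h)^+$.

\begin{lemma}[One good step]\label{lem-step}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and put $C_0=9L+18(M_f/a+bM_t)$. If $d_\K(x)>9h$, then
\[
\min_{\alpha\in S_1}\big\{h\ell(x,\alpha)+U(x+h\alpha)\big\}\le U(x)+C_0\big(1+U(x)\big)h^2 .
\]
\end{lemma}
\begin{proof}
Let $\gamma:[0,S]\to\R^d$ be a path from $x$, stopped at its first point $y$ in the enlarged target. Then $d_\K(y)=6h$ and $S>3h$. Cut $\gamma$ at $x'=\gamma(3h)$ into an initial piece $\gamma_0$ and a remainder $\gamma_1$.

The function $z\mapsto\tau(\gamma_1+z)$ is $M_fS$-semiconcave, and the open ball of radius $6h$ about $y$ does not meet $\K$. By \eqref{supergrad}, there are vectors $p$ and $n$ such that, for $|z|\le6h$,
\[
\tau(\gamma_1+z)\le\tau(\gamma_1)+p\cdot z+18M_fSh^2,\qquad d_\K(y+z)\le6h+n\cdot z+18M_th^2 .
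\]
Since $U(x'+z)\le\tau(\gamma_1+z)+U(y+z)$, it follows that
\begin{equation}\label{tail}
U(x'+z)\le\tau(\gamma_1)+p\cdot z+18(M_fS+bM_t)h^2\qquad\text{if }|z|\le6h\text{ and }n\cdot z=0 .
\end{equation}

Define $G:S_1\to\R^2$ by $G(\alpha)=\big(n\cdot\alpha,\ \ell(x,\alpha)+p\cdot\alpha\big)$. The mean of $G(\dot\gamma)$ over $[0,3h]$ lies in the convex hull of the compact set $G(S_1)$. By Carath\'eodory's theorem, it is a convex combination of three points of this set. So there are $\alpha_1,\alpha_2,\alpha_3\in S_1$ and $s_1\ge s_2\ge s_3\ge0$ with
\[
\sum_is_i=3h,\qquad\sum_is_iG(\alpha_i)=\int_0^{3h}G(\dot\gamma)\,ds .
\]
Put $z=\sum_is_i\alpha_i-(x'-x)$, so that $|z|\le6h$. The two coordinates of the last identity, together with \eqref{freeze}, give
\begin{equation}\label{match}
n\cdot z=0,\qquad\sum_is_i\ell(x,\alpha_i)+p\cdot z=\int_0^{3h}\ell(x,\dot\gamma)\,ds\le\tau(\gamma_0)+\tfrac92Lh^2 .
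\end{equation}

The polygonal path from $x$ with sides $s_1\alpha_1,s_2\alpha_2,s_3\alpha_3$ ends at $x'+z$. As $s_1\ge h$, it begins with the segment $[x,x+h\alpha_1]$. Applying \eqref{freeze} to this path, and then \eqref{tail} and \eqref{match}, we obtain
\begin{align*}
h\ell(x,\alpha_1)+U(x+h\alpha_1)&\le\sum_is_i\ell(x,\alpha_i)+\tfrac92Lh^2+U(x'+z)\\
&\le\tau(\gamma)+(9L+18M_fS+18bM_t)h^2 .
\end{align*}
Finally, use $S\le\tau(\gamma)/a$ and let $\tau(\gamma)$ decrease to $U(x)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[{\cite[Theorem~3.5]{AL24}}]\label{thm-main}
Let Assumptions~\ref{A1} and~\ref{A2} hold. For every $0<h\le\lf$,
\[
\|v^h-v\|_\infty\le C_1h,\qquad C_1=\max\{11b,\ (C_0+b^2)/a\}.
\]
The constant $C_1$ depends only on $M_f,M_t,L_f,\uf,\lf$.
\end{theorem}
\begin{proof}
Let $u=1-e^{-U}$, so that $0\le u\le v$. Where $d_\K\le9h$, Proposition~\ref{prop-easy} gives $v^h-u\le11bh$. Elsewhere $v^h=\B v^h$, while Lemma~\ref{lem-step} and \eqref{convert} give $\B u\le u+(C_0+b^2)h^2$. By Lemma~\ref{lem-comp}, $v^h-v\le v^h-u\le C_1h$. The opposite bound is in Proposition~\ref{prop-easy}, since $L/(2a)\le C_1$.
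\end{proof}

\subsection{Lipschitz Data, and Remarks on the Assumptions}
If the constant may depend on $d$, Assumption~\ref{A2} can be dropped. This improves the rate $1/2$ of \cite[Proposition~3.2]{AL24}.

\begin{proposition}[Compare with \cite{San08,San09}]\label{prop-lip}
Under Assumption~\ref{A1} alone, for every $0<h\le\lf$,
\[
\|v^h-v\|_\infty\le\max\big\{(d+4)b,\ (L(d+2)^2+b^2)/a\big\}\,h .
\]
\end{proposition}
\begin{proof}
Let $m=d+2$, let $d_\K(x)>mh$, and let $\gamma$ be a path from $x$ to $\K$. Apply Carath\'eodory's theorem to the mean of $(\dot\gamma,\ell(x,\dot\gamma))\in\R^{d+1}$ over $[0,mh]$. It gives $\alpha_1,\dots,\alpha_m\in S_1$ and $s_1\ge\dots\ge s_m\ge0$ with
\[
\sum_is_i=mh,\qquad x+\sum_is_i\alpha_i=\gamma(mh),\qquad\sum_is_i\ell(x,\alpha_i)=\int_0^{mh}\ell(x,\dot\gamma)\,ds .
\]
Again $s_1\ge h$, and now the polygonal path ends on $\gamma$. Using \eqref{freeze} on both paths and letting $\tau(\gamma)$ decrease to $T(x)$, we get
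\begin{equation}\label{step-lip}
\min_{\alpha\in S_1}\big\{h\ell(x,\alpha)+T(x+h\alpha)\big\}\le T(x)+Lm^2h^2 .
\end{equation}
By \eqref{convert}, $\B v\le v+(Lm^2+b^2)h^2$ where $d_\K>mh$. Proposition~\ref{prop-easy} and Lemma~\ref{lem-comp} conclude as before.
\end{proof}

\begin{remark}\label{rem-jump}
If $f\equiv1$, $\K$ is a ball of radius $1$ and $h<1$, then $v^h=1-(1-h)^{\lceil d_\K/h\rceil}$. This function jumps across $\{d_\K=h\}$, so the semiconcavity inequality of \cite[Theorem~3.4]{AL24} fails. Here $v=1-e^{-d_\K}$, so the example also shows that the order $1$ is optimal.
\end{remark}

\begin{remark}[Dimension one]\label{rem-d1}
The sufficient condition for Assumption~\ref{A2}(ii) given in \cite{CS95,AL24} is the \emph{interior ball condition}:
\begin{equation}\label{ball}
\K\text{ is a union of closed balls of a fixed radius }r>0 .
\end{equation}
We used $d\ge2$ only for the second inequality of Proposition~\ref{prop-easy}. If $d=1$, \eqref{ball} holds and $h\le2r$, that inequality follows by stepping straight toward $\K$. If $h>2r$, then $|v^h-v|\le1\le h/(2r)$. So under \eqref{ball}, Theorem~\ref{thm-main} holds for $d=1$ with the constant $\max\{C_1,1/(2r)\}$.

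Assumption~\ref{A2} alone is not enough when $d=1$. Take $f\equiv1$, $h=1/N$ with $N\ge4$, and $\K=[-2,2]\setminus\bigcup_{|j|\le N}(jh-h^2,jh+h^2)$. Then $d_\K$ is concave on each component of $\R\setminus\mathring\K$, so Assumption~\ref{A2} holds uniformly in $N$. But $v(0)\le h^2$, whereas more than $N$ steps are needed to reach $\K$ from $0$, so that $v^h(0)\ge1-1/e$.
\end{remark}

\section{Convergence of the Full Discretization Scheme, Optimality of the Rate $1/2$}\label{sec-full}

In this section we bound the error of the scheme on a grid, and then show that it need not be of order $1$.

\subsection{The Full Discretization Scheme and Its Error Bounds}
Let $X^h=h\mathbb{Z}^d$. For $x\in X^h$ and $\alpha\in S_1$, let $\lambda(x,\alpha,\cdot)$ be a probability on $X^h$ with mean $x+h\alpha$. We assume that it is supported within distance $Rh$ of its mean, for a fixed $R>0$, and that it is a point mass when $x+h\alpha\in X^h$. Set
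\[
\Bb w(x)=\inf_{\alpha\in S_1}\Big\{(1-h\ell(x,\alpha))\sum_{y\in X^h}\lambda(x,\alpha,y)w(y)+h\ell(x,\alpha)\Big\}.
\]
Let $z^h:X^h\to[0,1]$ be the solution of $z^h=\Bb z^h$ on $X^h\setminus\K$, with $z^h=0$ on $X^h\cap\K$. Lemma~\ref{lem-comp} holds for $\Bb$, with the same proof.

An example for $d=2$ is the interpolation of \cite[Section~4.4.1]{AL24}, which comes from \cite{CF07}. For $\alpha=(\alpha_1,\alpha_2)$ in the positive quadrant, it gives the weights
\begin{equation}\label{weights}
1-\alpha_2,\quad1-\alpha_1,\quad\alpha_1+\alpha_2-1\qquad\text{to}\qquad x+he_1,\quad x+he_2,\quad x+h(e_1+e_2).
\end{equation}
The other quadrants are treated by symmetry.

In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $d,R,r,M_f,L_f,\uf,\lf$, and ``$h$ small'' refers to the same quantities. The next lemma is the semiconcavity of $T$ \cite{CS95} at the scale $h$. We include a direct proof.

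\begin{lemma}\label{lem-affine}
Assume \ref{A1}, \ref{A2}{\rm(i)} and \eqref{ball}, and put $\sigma=(R+1)bh/a$. If $h$ is small and $d_\K(x)>\sigma$, there is $q\in\R^d$ such that
\[
T(x+\eta)\le T(x)+q\cdot\eta+C(1+T(x))h^2\qquad\text{for all }|\eta|\le Rh .
\]
\end{lemma}
\begin{proof}
Take a path $\gamma$ of length $S$ from $x$ to a point $y\in\partial\K$, with $\tau(\gamma)\le T(x)+h^2$. Let $n$ be the outer unit normal at $y$ of a ball in \eqref{ball} that contains $y$. Then
\begin{equation}\label{ballbound}
d_\K(y+z)\le\big(n\cdot z+|z|^2/(2r)\big)^+\qquad\text{for all }z\in\R^d .
\end{equation}
Let $\gamma_1$ be the final piece of $\gamma$ of length $\sigma$, and let $y+w$ be its starting point. By the choice of $\gamma$,
\[
a\sigma\le\tau(\gamma_1)\le T(y+w)+h^2\le b\,d_\K(y+w)+h^2 .
\]
With \eqref{ballbound}, this gives $n\cdot w\ge(R+1)h-O(h^2)\ge Rh$ for small $h$.

For $|\eta|\le Rh$, put $\theta=(n\cdot\eta)/(n\cdot w)\in[-1,1]$. By \eqref{supergrad}, $\tau(\gamma+\eta)\le\tau(\gamma)+p\cdot\eta+CSh^2$, with $p$ independent of $\eta$. Dilate the final piece $\gamma_1+\eta$ by the factor $1+\theta$ about its starting point. The old and new pieces have length $O(h)$ and stay within $O(h)$ of $y$, so the travel time changes by $\theta\tau(\gamma_1)+O(h^2)$. The new endpoint is $y+\eta-\theta w$, where $T=O(h^2)$ by \eqref{ballbound}. Since $S\le(T(x)+h^2)/a$, the claim holds with $q=p+\tau(\gamma_1)\,n/(n\cdot w)$.
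\end{proof}

\begin{theorem}\label{thm-full}
Assume \ref{A1}, \ref{A2}{\rm(i)} and \eqref{ball}. For every $0<h\le\lf$,
\[
-C\sqrt h\le z^h-v\le Ch\qquad\text{on }X^h .
\]
\end{theorem}
\begin{proof}
As $|z^h-v|\le1$, we may assume that $h$ is small. Put $\kappa=\max\{d+2,\,1+(R+1)b/a\}$ and let $x\in X^h$.

If $d_\K(x)\le\kappa h$, then by \eqref{ball} there is a ball of radius $\sqrt d\,h$ inside $\K$ within distance $\kappa h$ of $x$. It contains a node, which can be reached from $x$ in $O(1)$ steps along grid lines. Hence $z^h(x)\le Ch$.

If $d_\K(x)>\kappa h$, take a minimizer $\alpha$ in \eqref{step-lip} and put $t'=\sum_y\lambda(x,\alpha,y)T(y)$. Apply Lemma~\ref{lem-affine} at $x+h\alpha$. The linear term has mean zero, so
\[
h\ell(x,\alpha)+t'\le T(x)+C(1+T(x))h^2 .
\]
By concavity, $\sum_y\lambda(x,\alpha,y)v(y)\le1-e^{-t'}$. Thus \eqref{convert} gives $\Bb v(x)\le v(x)+Ch^2$, and Lemma~\ref{lem-comp} gives the upper bound.

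The lower bound follows by the usual mollification argument (see for instance \cite{BJ07}). Let $\tilde v$ be a mollification of $v$ at the scale $\sqrt h$, so that $|\tilde v-v|\le b\sqrt h$ and $|D^2\tilde v|\le C/\sqrt h$. Fix $x$ and $\alpha$, and write \eqref{sub} with this $\alpha$ at the points $x-\zeta$, $|\zeta|\le\sqrt h$. Replacing $\ell(x-\zeta,\alpha)$ by $\ell(x,\alpha)$ costs at most $Lh^{3/2}$, so averaging in $\zeta$ gives $\tilde v\le\B\tilde v+Ch^{3/2}$. By Taylor's formula, $\B\tilde v\le\Bb\tilde v+Ch^{3/2}$ on $X^h$. Since $\tilde v\le b\sqrt h$ on $\K$, Lemma~\ref{lem-comp} gives $\tilde v-z^h\le C\sqrt h$.
\end{proof}

\subsection{A Controlled Markov Chain With Error of Order $1/2$}
Theorem~4.7 and Proposition~4.8 of \cite{AL24} assert that $|z^h-v|\le Ch$ if, besides the assumptions of Theorem~\ref{thm-main}, $f$ is Lipschitz in the direction and the functions $\ell(\cdot,\alpha)$ and $d_\K$ are uniformly semiconvex. The proof views the weights as transition probabilities. In \cite[Proposition~4.5]{AL24}, Jensen's inequality is applied to the increments of the chain with the later controls held fixed. These controls may however depend on the increments, and the following example shows that the controller can profit from this.

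\begin{theorem}\label{thm-counter}
Let $d=2$, with the interpolation \eqref{weights}. There exist a compact convex target with $\mathcal C^\infty$ boundary, and a Lipschitz speed satisfying \ref{A1} with $D_x^2\ell$ bounded, such that
\[
v(0)-z^h(0)\ge c\sqrt h
\]
for some $c>0$ and all $h=1/(2N)$ with $N$ a large enough integer.
\end{theorem}

Such a target satisfies \eqref{ball}, and $d_\K$ is convex. So all the assumptions of \cite[Theorem~4.7]{AL24} and of Theorem~\ref{thm-full} hold.

\begin{proof}
Write $Px=x_1+x_2$, $Qx=x_1-x_2$ and $|x|_1=\max\{|Px|,|Qx|\}$. Let $\K$ be a compact convex set with smooth boundary that lies in $\{P\ge2\}$ and contains the segment $\{P=2,\ |Q|\le2\}$. Let $g$ be smooth, equal to $1/4$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $-1/2\le g'\le0$. With $\chi=\tanh$, define
\begin{align*}
\ell(x,\alpha)&=|\alpha|_1+g(Px)\chi'(Qx)\,|Q\alpha|+g'(Px)\chi(Qx)\,Q\alpha,\\
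\Phi(x)&=Px+g(Px)\,|\chi(Qx)| .
\end{align*}
Then $1/2\le\ell\le3$, and $f=1/\ell$ has the stated regularity.

Along any path, with $\alpha=\dot\gamma$, we have almost everywhere
\begin{equation}\label{calib}
\frac{d}{ds}\Phi(\gamma)\le\big(1+g'|\chi|\big)|\alpha|_1+g\chi'|Q\alpha|\le\ell(\gamma,\alpha).
\end{equation}
The first inequality uses $1+g'|\chi|\ge0$, and the second uses $g'\le0$. Both are equalities for motion in the direction $e_1$ within $\{Q\ge0\}$, and in the direction $e_2$ within $\{Q\le0\}$. Since $\Phi(0)=0$ and $\Phi\ge2$ on $\K$, we get $T(0)\ge2$, that is, $1-v(0)\le e^{-2}$.

Let $h=1/(2N)$, and run the chain with transition probabilities \eqref{weights} from $\xi_0=0$. For the first $N$ steps, use the control $(1,1)/\sqrt2$. The increments are independent, and equal $he_1$ or $he_2$ with probability $1-1/\sqrt2$ each, and $h(e_1+e_2)$ otherwise. In particular $P\xi_N\le1$. By the central limit theorem, $Q\xi_N/\sqrt h$ converges in law to a nondegenerate Gaussian. Hence, for some $c_0>0$ and all large $N$,
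\[
\E|\chi(Q\xi_N)|\ge\chi(\sqrt h)\,\mathbb P\big(|Q\xi_N|\ge\sqrt h\big)\ge4c_0\sqrt h .
\]
From step $N$ on, use the control $e_1$ if $Q\xi_N\ge0$, and $e_2$ otherwise. The chain now moves along a grid line, and enters $\K$ on the segment $\{P=2,\ |Q|\le2\}$ at a step $\nu\le4N$.

Let $\ell_k$ be the value of $\ell$ at the state and control of step $k$, and let $A=\sum_{k<\nu}h\ell_k$. The first $N$ terms add up to $\sqrt2Nh=\E[P\xi_N]$. By \eqref{freeze} and the equality case of \eqref{calib}, the others add up to $2-\Phi(\xi_N)+O(h)$. Therefore
\[
\E A=2-\tfrac14\E|\chi(Q\xi_N)|+O(h)\le2-c_0\sqrt h+O(h).
\]
Iterating the scheme along this strategy, and then using Jensen's inequality, we obtain
\[
1-z^h(0)\ge\E\prod_{k<\nu}(1-h\ell_k)\ge\E e^{-A}-O(h)\ge e^{-\E A}-O(h)\ge e^{-2}\big(1+c_0\sqrt h\big)-O(h).
\]
Thus $v(0)-z^h(0)\ge e^{-2}c_0\sqrt h-O(h)$.
\end{proof}

\begin{remark}
In this example the speed is anisotropic and has corners as a function of the direction, which the assumptions of \cite{AL24} allow. The example does not determine the rate for isotropic speeds, or for speeds that are smooth in the direction.
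\end{remark}

\begin{thebibliography}{SMK16}

\bibitem[AL24]{AL24}
M.~Akian and S.~Liu.
Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem.
arXiv:2407.06969, version of July 2024.

\bibitem[BF90]{BF90}
M.~Bardi and M.~Falcone.
An approximation scheme for the minimum time function.
\emph{SIAM J. Control Optim.}, 28:950--965, 1990.

\bibitem[BJ07]{BJ07}
G.~Barles and E.~R. Jakobsen.
Error bounds for monotone approximation schemes for parabolic Hamilton--Jacobi--Bellman equations.
\emph{Math. Comp.}, 76:1861--1893, 2007.

\bibitem[CDI84]{CDI84}
I.~Capuzzo Dolcetta and H.~Ishii.
Approximate solutions of the Bellman equation of deterministic control theory.
\emph{Appl. Math. Optim.}, 11:161--181, 1984.

\bibitem[CF07]{CF07}
E.~Cristiani and M.~Falcone.
Fast semi-Lagrangian schemes for the eikonal equation and applications.
\emph{SIAM J. Numer. Anal.}, 45:1979--2011, 2007.

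\bibitem[CS95]{CS95}
P.~Cannarsa and C.~Sinestrari.
Convexity properties of the minimum time function.
\emph{Calc. Var. Partial Differential Equations}, 3:273--298, 1995.

\bibitem[CS04]{CS04}
P.~Cannarsa and C.~Sinestrari.
\emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}.
Birkh\"auser, Boston, 2004.

\bibitem[Mir19]{Mir19}
J.-M. Mirebeau.
Riemannian fast-marching on Cartesian grids, using Voronoi's first reduction of quadratic forms.
\emph{SIAM J. Numer. Anal.}, 57:2608--2655, 2019.

\bibitem[San08]{San08}
M.~Sandberg.
Convergence of the forward Euler method for nonconvex differential inclusions.
\emph{SIAM J. Numer. Anal.}, 47:308--320, 2008.

\bibitem[San09]{San09}
M.~Sandberg.
The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one.
arXiv:0901.4811, 2009.

\bibitem[SMK16]{SMK16}
A.~Shum, K.~Morris, and A.~Khajepour.
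Convergence rate for the ordered upwind method.
\emph{J. Sci. Comput.}, 68:889--913, 2016.

\end{thebibliography}

\end{document}
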